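# Asymptotic Escape of Strict Saddle Sets with Non-Analytic Retractions: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the escape of strict saddle sets by projected gradient descent (PGD) on a smooth Riemannian manifold of dimension $n$. Existing guarantees require either a step size limited by the Hessian of the objective or a real-analytic retraction. We remove both requirements. For every retraction of class $C^{n,1}$ there is an explicit step length, independent of the objective, below which PGD almost surely avoids all strict saddles of every $C^2$ function, for all but countably many step sizes. This regularity is sharp: in every dimension $n\ge2$, the statement fails for a retraction that is $C^{n,\gamma}$ for all $\gamma<1$. No bound on the step length is needed for the exponential map of an arbitrary smooth metric, or for an open and dense set of smooth retractions. For smooth retractions and $C^3$ objectives in these settings, the bad initial points have Hausdorff dimension at most $n-1$ for almost every step size. The results also cover vanishing step sizes and a backtracking line search.

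## 1. Introduction

Constraints on rank, norm or orthogonality turn many problems in data science and physics into optimization problems on manifolds. The basic algorithm takes a gradient step in the tangent space and returns to the manifold through a retraction. As the objective is rarely convex, one needs to know that a randomly initialized run does not converge to a saddle point.

In Euclidean space this was proved for strict saddles and small step sizes in [10], and for non-isolated saddles in [14]. Compact submanifolds with the nearest-point retraction and small step sizes were treated in [9]; see also [17]. Hou, Li and Zhang [7] considered general manifolds and retractions. Their main theorem asserts that PGD with a sufficiently small step size escapes finitely many strict critical submanifolds, or countably many in a compact region. As observed in [12, §1.5], their argument controls the iteration only near critical points. One must also rule out that a step taken elsewhere collapses a set of positive measure into a stable manifold.

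The strongest results we know on this question are due to Muşat and Boumal. They prove escape for every $C^2$ objective and almost every step size, provided that the manifold and the retraction are real analytic [12], and they extend this to vanishing step sizes [13]. Without analyticity, the guarantees in [12] cover only an interval of step sizes that depends on Lipschitz bounds for the objective. They show that some condition on the retraction is necessary, and leave open whether analyticity is the best choice [12, §1.3].

Our main contribution, Theorem 2.4, answers this question. We replace analyticity with a much weaker condition, which we call *finite type*, and prove that it holds in three settings:

- for **every** $C^{n,1}$ retraction, in a neighborhood of the zero section that does not depend on the objective;
- for the exponential map of **every** smooth metric, on its whole domain;
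- for an **open and dense** set of smooth retractions, on their whole domain.

The saddle set is arbitrary. We assume no compactness, and no global bounds on the curvature, the injectivity radius or the Hessian.

Our second contribution, Theorem 4.1, shows that $C^{n,1}$ is the exact threshold in the Hölder scale. Just below it, an open set of initial points can converge to a nondegenerate saddle for an interval of step sizes, using arbitrarily short steps. Thus the smoothness required of the retraction grows with the dimension, as it does in Sard's theorem [3], although the objective only has to be $C^2$.

The overall strategy comes from earlier work. We use the countable covering of [14], and the idea of [12] to vary the step size until the iteration map is nonsingular almost everywhere. The new ingredient is a compactification of the set of all possible Hessians. It lets us bound, uniformly over all objectives, the order to which the Jacobian determinant can vanish as a function of the step size.

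Perturbed and stochastic methods on manifolds are analyzed in [4, 8, 16]. Here only the initial point is random, and all statements are asymptotic.

Section 2 states the main theorem and reduces it to the finite type condition. Section 3 verifies that condition, and Section 4 proves sharpness. Section 5 gives applications, and Section 6 concludes.

## 2. The PGD and asymptotic escape under general retractions

Throughout, $\mathcal M$ is a smooth, second countable Riemannian manifold without boundary, of dimension $n\ge1$. Smooth means $C^\infty$. A map is $C^{k,\gamma}$ if it is $C^k$ and its derivatives of order $k$ are locally $\gamma$-Hölder.

### 2.1. The iteration and its stable set

**Definition 2.1 (Retraction).** Let $\mathcal D\subset T\mathcal M$ be an open set containing the zero section. A *retraction* is a $C^{1,1}$ map $R:\mathcal D\to\mathcal M$, $(x,v)\mapsto R_x(v)$, with $R_x(0)=x$ and $DR_x(0)=I$.

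For $f\in C^2(\mathcal M)$, the PGD is

$$x_{k+1}=\varphi_{\alpha_k}(x_k),\qquad \varphi_\alpha(x)=R_x(-\alpha\operatorname{grad}f(x)).\tag{2.1}$$

It is also called Riemannian gradient descent. Its $k$-th *step* is the point $(x_k,-\alpha_k\operatorname{grad}f(x_k))$ of $T\mathcal M$.

**Definition 2.2 (Schedule).** A *schedule* is a sequence $\alpha_k>0$ that has a limit $\alpha_\infty\in[0,\infty)$ and satisfies $\sum_k\alpha_k=\infty$. Constant sequences are schedules.

**Definition 2.3 (Strict saddle, stable set).** A critical point of $f$ is a *strict saddle* if its Riemannian Hessian has a negative eigenvalue. Given a schedule and an open set $\Omega\subset\mathcal D$, the *stable set* $W_\Omega$ consists of all $x_0$ for which every step lies in $\Omega$ and $x_k$ converges to a strict saddle.

For $\Omega=\mathcal D$, the condition on the steps only says that the iteration is defined.

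### 2.2. Asymptotic escape of arbitrary strict saddle sets

**Theorem 2.4 (Escape without analyticity).** *Consider any of the following settings.*

**(a)** *$R$ is any $C^{n,1}$ retraction and $\Omega=\{(x,v):|v|<\rho(x)\}$. Here $\rho:\mathcal M\to(0,\infty)$ is a continuous function, constructed in Proposition 3.2, that depends only on $R$ and the metric.*

**(b)** *$R$ is the exponential map and $\Omega$ is its whole domain.*

**(c)** *$\Omega=\mathcal D$ and $R\in\mathcal G$. Here $\mathcal G$ is a set of smooth retractions on $\mathcal D$, constructed in Proposition 3.4, that is open and dense in the Whitney $C^\infty$ topology.*

*For every $f\in C^2(\mathcal M)$ there is a countable set $\mathcal E\subset(0,\infty)$ such that, for every schedule with no term in $\mathcal E$:*

1. *The stable set $W_\Omega$ has measure zero.*
2. *In setting (a), for almost every $x_0$, if all steps lie in $\Omega$ and $x_k\to p$, then $\operatorname{grad}f(p)=0$ and $\operatorname{Hess}f(p)\succeq0$.*

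*If moreover $R$ is smooth and $f\in C^3$, there is a Lebesgue null set $\mathcal E'\subset(0,\infty)$ such that, for every schedule with no term in $\mathcal E'$:*

3. *The set $W_\Omega$ is a countable union of sets of finite Hausdorff measure $\mathcal H^{n-1}$. In particular, $\dim_H W_\Omega\le n-1$.*

Exceptional step sizes do occur, even in $\mathbb R^2$ [12, Remarks 6 and 12]. The bound on the step length in (a) cannot be dropped (Example 5.2), but it can be enforced by backtracking (Corollary 5.3).

To prove the theorem we need the differential of $\varphi_\alpha$. For $(x,v)\in\mathcal D$ and $u\in T_x\mathcal M$, let $u^{\rm hor}$ and $u^{\rm ver}$ be the horizontal and vertical lifts of $u$ at $(x,v)$ for the Levi-Civita connection. Put

$$A_vu=DR(x,v)\,u^{\rm hor},\qquad B_vu=DR(x,v)\,u^{\rm ver}.$$

In coordinates with Christoffel symbols $\Gamma$, we have $B_v=\partial_vR$ and $A_vu=\partial_xR\,u-\partial_vR\,\Gamma_x(u,v)$. Hence $A_0=B_0=I$, and the chain rule gives

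$$D\varphi_\alpha(x)=A_{\alpha w}-\alpha B_{\alpha w}H,\qquad w=-\operatorname{grad}f(x),\quad H=\operatorname{Hess}f(x).\tag{2.2}$$

**Definition 2.5 (Finite type).** A *test frame* over $(x,v)\in\mathcal D$ is a tuple $\omega=(x,v,u,\theta)$, where $u=(u_1,\dots,u_n)$ is an orthonormal basis of $T_x\mathcal M$ and $\theta\in(\mathbb R/2\pi\mathbb Z)^n$. For $t$ near $1$, put

$$X_i(t)=\cos\theta_i\,A_{tv}u_i-t\sin\theta_i\,B_{tv}u_i,\qquad d_\omega(t)=\det\big(X_1(t),\dots,X_n(t)\big),$$

with the determinant taken in a chart around $R_x(v)$. We say that $R$ has *type at most $q$* at $(x,v)$ if every test frame over $(x,v)$ satisfies

$$\liminf_{t\to1}\frac{|d_\omega(t)|}{|t-1|^q}>0.$$

We say that $R$ has *finite type* on $\Omega$ if at each point of $\Omega$ this holds for some integer $q$.

The condition does not depend on the chart and does not involve an objective. For smooth $R$, it says that $d_\omega$ vanishes to order at most $q$ at $t=1$. We write $C=\operatorname{diag}(\cos\theta_i)$ and $S=\operatorname{diag}(\sin\theta_i)$.

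The angles encode the Hessian. In (2.2), set $v=\alpha w$ and choose $u,\theta$ with $\alpha Hu_i=\tan\theta_i\,u_i$ and $|\theta_i|<\pi/2$. Then

$$D\varphi_{t\alpha}(x)\,u_i=X_i(t)/\cos\theta_i.\tag{2.3}$$

Allowing $\cos\theta_i=0$ corresponds to allowing infinite eigenvalues. It makes the set of test frames over a point compact.

Let $\mathcal M_\alpha=\{x:(x,-\alpha\operatorname{grad}f(x))\in\Omega\}$, and let $\Sigma_\alpha$ be the set of $x\in\mathcal M_\alpha$ at which $D\varphi_\alpha(x)$ is singular.

**Lemma 2.6.** *Let $R$ have finite type on $\Omega$ and let $f\in C^2$. Then $\Sigma_\alpha$ has measure zero for all but countably many $\alpha$. If $R$ is smooth and $f\in C^3$, then $\Sigma_\alpha$ has $\sigma$-finite $\mathcal H^{n-1}$ measure for almost every $\alpha$.*

*Proof.* The set $G=\{(x,\alpha):\alpha>0,\ x\in\mathcal M_\alpha\}$ is open, and $\Sigma=\{(x,\alpha):x\in\Sigma_\alpha\}$ is closed in $G$. Write $G$ as a countable union of products $K\times J$, with $K$ compact and $J$ a compact interval.

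Fix one such product. For $x\in K$, the set $\{\alpha\in J:x\in\Sigma_\alpha\}$ is compact. By (2.3) and finite type, its points are isolated, so it is finite. Suppose that $\operatorname{vol}(\Sigma_\alpha\cap K)\ge c>0$ for an infinite sequence of distinct $\alpha\in J$. Since $\operatorname{vol}K<\infty$, the points lying in infinitely many of these sets have volume at least $c$. But there are no such points. Taking $c=1,\frac12,\frac13,\dots$ proves the first claim.

For the second claim, work in countably many charts and put $\Delta(x,\alpha)=\det D\varphi_\alpha(x)$. By (2.2), this is a smooth function of $(x,\alpha,w(x),H(x))$, so every $\partial_\alpha^j\Delta$ is $C^1$. Finite type gives

$$\Sigma\subset\bigcup_{j\ge0}\{\partial_\alpha^j\Delta=0,\ \partial_\alpha^{j+1}\Delta\ne0\}.$$

By the implicit function theorem, the right side is covered by countably many graphs $\alpha=\tau_i(x)$ of Lipschitz functions on bounded coordinate balls. The coarea formula gives

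$$\int\mathcal H^{n-1}(\tau_i^{-1}(\alpha))\,d\alpha=\int|\nabla\tau_i|\,dx<\infty.$$

Since $\Sigma_\alpha\subset\bigcup_i\tau_i^{-1}(\alpha)$, the claim follows. ∎

The next lemma is essentially known; see [6] for constant step sizes and [13] for variable ones. We include the classical cone argument to cover our regularity assumptions.

**Lemma 2.7.** *Fix a schedule and a strict saddle $p$. There are an open neighborhood $U$ of $p$ and an index $k_0$ with the following property. For $k\ge k_0$, the set $T_k$ of points whose trajectory, started at time $k$, always stays in $U$ has finite $\mathcal H^{n-1}$ measure.*

*Proof.* Work in a chart centered at $p$, and put $H_p=\operatorname{Hess}f(p)$. For each eigenvalue $h$ of $H_p$, the limit

$$\mu(h)=\lim_{k\to\infty}\frac{|1-\alpha_kh|-1}{\alpha_k}$$

exists, and $\mu(h)=-h>0$ if $h<0$. Let $E^+\neq0$ be the sum of the eigenspaces with $\mu(h)>0$, and let $E^-$ be the sum of the others. Let $4c$ be the least positive value of $\mu$. For large $k$, the map $I-\alpha_kH_p$ multiplies lengths by at least $1+3c\alpha_k$ on $E^+$ and by at most $1+c\alpha_k$ on $E^-$.

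Use the norm $\|z\|=\max(|z^+|,|z^-|)$. We have $A_v,B_v=I+O(|v|)$, the schedule is bounded, and $w(x)\to0$ as $x\to p$. So (2.2) provides a small ball $U$ on which, for all $k$,

$$\|D\varphi_{\alpha_k}-(I-\alpha_kH_p)\|\le c\alpha_k.$$

Let $\delta_k$ be the difference of two trajectories that stay in $U$. If $k$ is large and $|\delta_k^+|\ge|\delta_k^-|$, then

$$|\delta_{k+1}^+|\ge(1+2c\alpha_k)|\delta_k^+|\ge|\delta_{k+1}^-|.$$

These inequalities then persist. As $U$ is bounded and $\sum\alpha_k=\infty$, they force $\delta_k=0$. Thus $T_k$ is the graph of a $1$-Lipschitz map on a bounded subset of $E^-$, and $\dim E^-\le n-1$. ∎

*Proof of Theorem 2.4.* Propositions 3.2, 3.3 and 3.4 below show that $R$ has finite type on $\Omega$ in the three settings. Let $\mathcal E$ and $\mathcal E'$ be the exceptional sets of Lemma 2.6. Call a set *small* if it has measure zero (for part 1), or if it has $\sigma$-finite $\mathcal H^{n-1}$ measure (for part 3).

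Each $\Sigma_{\alpha_k}$ is small. Its complement in $\mathcal M_{\alpha_k}$ is covered by countably many open sets on which $\varphi_{\alpha_k}$ is bi-Lipschitz. Hence preimages of small sets under $\varphi_{\alpha_k}:\mathcal M_{\alpha_k}\to\mathcal M$ are small (compare [15]).

Countably many neighborhoods $U_i$ from Lemma 2.7 cover the strict saddles. Let $T_{i,k}$, $k\ge k_0(i)$, be the associated small sets. A trajectory that converges to a strict saddle eventually stays in one $U_i$. Therefore

$$W_\Omega\subset\bigcup_i\bigcup_{k\ge k_0(i)}(\varphi_{\alpha_{k-1}}\circ\cdots\circ\varphi_{\alpha_0})^{-1}(T_{i,k}),$$

where each $\varphi_\alpha$ is restricted to $\mathcal M_\alpha$. This proves parts 1 and 3.

For part 2, it remains to show that $w=-\operatorname{grad}f(p)$ vanishes. If $\alpha_\infty>0$, then $v=\alpha_\infty w$ satisfies $|v|\le\rho(p)$ and $R_p(v)=p$, so $v=0$ by Proposition 3.2. If $\alpha_\infty=0$, then $x_{k+1}-x_k=\alpha_k(w+o(1))$ in a chart. Convergence of $x_k$ and $\sum\alpha_k=\infty$ again give $w=0$. ∎

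## 3. Exploring the type of a retraction

This section concerns the retraction alone. No objective function appears.

### 3.1. Arbitrary retractions: short steps

**Lemma 3.1.** *Fix $x\in\mathcal M$. Suppose that $R_x$ is defined on $\{|v|<r\}$ and maps this ball into a chart. Use the chart to regard $A_v$ and $B_v$ as endomorphisms of $T_x\mathcal M$. Let $\Lambda>0$, and suppose that for every unit vector $w$ and every $j=1,\dots,n$, the derivatives of order $j-1$ of*

$$s\mapsto A_{sw},\qquad s\mapsto B_{sw}\qquad(|s|<r)$$

*exist and are $j!\Lambda^j$-Lipschitz in the operator norm. If*

$$|v|<\min\Big\{r,\ \frac1{50\,n\Lambda}\Big\},\tag{3.1}$$

*then $R$ has type at most $n$ at $(x,v)$. Moreover, $R_x(v)\ne x$ unless $v=0$.*

*Proof.* Put $\eta=\Lambda|v|<1/(50n)$. In the chart, $R_x(v)-x=\int_0^1B_{tv}v\,dt$ with $\|B_{tv}-I\|\le\eta$. This gives the last assertion.

Fix a test frame and write all matrices in its basis. Up to a nonzero constant, $d_\omega=\det X$, where

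$$X(t)=A_{tv}C-tB_{tv}S.$$

Suppose, for a contradiction, that $\det X(t_k)=o(|t_k-1|^n)$ along a sequence $t_k\to1$ with $t_k\ne1$.

*Step 1: reduction to polynomials.* Taylor's formula gives

$$A_{tv}=\sum_{j=0}^{n-1}a_j(t-1)^j+a_n(t)(t-1)^n,$$

where $\|a_0-I\|\le\eta$, $\|a_j\|\le\eta^j$ for $1\le j<n$, and $\|a_n(t)\|\le\eta^n$. Pass to a subsequence along which $a_n(t_k)$ converges. Replacing $a_n(t)$ by this limit defines a matrix polynomial $\hat A(t)$. Define $\hat B(t)$ in the same way, and put $\hat X=\hat AC-t\hat BS$.

Then $\hat X(t_k)-X(t_k)=o(|t_k-1|^n)$, so $\det\hat X(t_k)=o(|t_k-1|^n)$. Hence the polynomial $\det\hat X$ is divisible by $(t-1)^{n+1}$. Also, for complex $t$ with $|t-1|\le\frac12$,

$$\|\hat A(t)-I\|\le2\eta,\qquad\|\hat B(t)-I\|\le2\eta.$$

*Step 2: choice of a contour.* The nonzero polynomial

$$\det(C-tS)=\prod_i(\cos\theta_i-t\sin\theta_i)$$

has at most $n$ roots, namely the finite values of $\cot\theta_i$. Consider the $n+1$ circles $|t-1|=j/(2n+2)$, $1\le j\le n+1$. Each root is at distance less than $1/(4n+4)$ from at most one of them. So one circle is at distance at least $1/(4n+4)$ from all the roots.

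On this circle, the diagonal matrix $T=tS(C-tS)^{-1}$ has entries $t/(\cot\theta_i-t)$ or $0$. Thus $\|T\|\le6n+6$.

*Step 3: counting zeros.* Since $C(C-tS)^{-1}=I+T$, on the circle we have

$$\hat X=(I+Y)(C-tS),\qquad Y=(\hat A-I)(I+T)-(\hat B-I)T,$$

and

$$\|Y\|\le2\eta(12n+13)\le50n\eta<1.$$

For $0\le\lambda\le1$, the matrix polynomial $\lambda\hat X+(1-\lambda)(C-tS)$ equals $(I+\lambda Y)(C-tS)$ on the circle, so it is invertible there. By the argument principle, $\det\hat X$ and $\det(C-tS)$ have equally many zeros inside the circle, counted with multiplicity. This number is at most $n$, contradicting Step 1. ∎

**Proposition 3.2.** *For every $C^{n,1}$ retraction there is a continuous function $\rho>0$ with the following property. Whenever $|v|\le\rho(x)$, we have $(x,v)\in\mathcal D$, the type at $(x,v)$ is at most $n$, and $R_x(v)=x$ only if $v=0$.*

*Proof.* By their coordinate formulas, $A$ and $B$ are $C^{n-1,1}$ in $(x,v)$. So $\mathcal M$ is covered by open sets $O_i$ on each of which Lemma 3.1 applies with fixed constants $r_i,\Lambda_i$. Let $\rho_i$ be half the corresponding bound (3.1). Take a locally finite subordinate partition of unity $\psi_i$, and put $\rho=\sum_i\psi_i\rho_i$. For every $x$ there is an $i$ with $x\in O_i$ and $\rho(x)\le\rho_i$, so the lemma gives the result. ∎

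### 3.2. The exponential map: steps of any length

For the exponential map, the zeros of $d_\omega$ are focal times. The computation below is classical in Morse index theory; see [11] for background on Jacobi fields. The differential of $\varphi_\alpha$ for this retraction is also studied in [12, §5], for step sizes in a bounded interval.

**Proposition 3.3.** *The exponential map has type at most $n$ at every point of its domain.*

*Proof.* The field $X_i(t)$ is the Jacobi field along $t\mapsto\operatorname{Exp}_x(tv)$ with

$$X_i(0)=\cos\theta_i\,u_i,\qquad X_i'(0)=-\sin\theta_i\,u_i.$$

In the parallel frame extending $u$, the matrix $X$ of these fields solves $X''+K(t)X=0$ with $K(t)$ symmetric, $X(0)=C$ and $X'(0)=-S$. The matrix $X^\top X'-X'^\top X$ has zero derivative and vanishes at $t=0$, so it vanishes identically.

Let $a_1,\dots,a_k$ be a basis of $\ker X(1)$, completed to a basis of $\mathbb R^n$ by $b_1,\dots,b_{n-k}$. The map $X'(1)$ is injective on $\ker X(1)$. Indeed, $X(1)a=X'(1)a=0$ implies $X(t)a\equiv0$, so $Ca=Sa=0$ and $a=0$. Also,

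$$X(1)^\top X'(1)a_j=X'(1)^\top X(1)a_j=0,$$

so the vectors $X'(1)a_j$ are orthogonal to the range of $X(1)$. Together with the vectors $X(1)b_l$, they therefore form a basis. Since $X(t)a_j=(t-1)(X'(1)a_j+o(1))$, we obtain

$$\det X(t)=(c+o(1))(t-1)^k,\qquad c\ne0,\quad k\le n.\qquad∎$$

### 3.3. Generic retractions: steps of any length

The test frames form a smooth bundle over $\mathcal D$ with compact fibers. Its total dimension is

$$N=2n+\tfrac12n(n-1)+n.$$

Put $m=N+1$ and $q=nm-1$. We use the fact that a subset of $C^\infty(\mathcal D,\mathcal M)$ that is closed in the weak (compact-open) $C^\infty$ topology is a Baire space in the Whitney topology [5, Chapter 2, §4]. The smooth retractions form such a subset.

**Proposition 3.4.** *The set $\mathcal G$ of smooth retractions that have type at most $q$ at every point of $\mathcal D$ is open and dense among smooth retractions on $\mathcal D$, in the Whitney $C^\infty$ topology.*

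*Proof.* We use a parameter count in the manner of Thom's transversality theorem. For a relatively closed set $K\subset\mathcal D$, let $\mathcal G_K$ be the set of smooth retractions with type at most $q$ at every point of $K$.

*Step 1: openness.* The type condition fails at $(x,v)$ exactly when, for some test frame over it, the derivatives of $d_\omega$ of orders $0,\dots,q$ vanish at $t=1$. These derivatives depend continuously on $\omega$ and on the $(q+1)$-jet of $R$ at $(x,v)$. As the fibers of test frames are compact, the failing jets form a closed subset of the jet bundle. Hence every $\mathcal G_K$ is Whitney open, including $\mathcal G=\mathcal G_{\mathcal D}$.

*Step 2: localization.* On the zero section, $d_\omega$ is a nonzero multiple of $\det(C-tS)$, so the type there is at most $n\le q$. By the Baire property, it suffices to prove that $\mathcal G_K$ is dense for each compact $K$ disjoint from the zero section.

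Given $R$, cover $K$ by finitely many compact pieces with the following property. Each has a compact neighborhood in $\mathcal D$ that misses the zero section, lies in a tangent bundle chart, and is mapped by $R$ into a chart with image $\mathbb R^n$. We can treat the pieces one at a time, because small perturbations preserve both these conditions and, by Step 1, the result on earlier pieces. So assume that $K$ is one piece.

Choose a cutoff $\chi$ supported in its neighborhood and equal to $1$ on an open set $O\supset K$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{2n}\to\mathbb R^n$ of degree at most $m$. For $Q\in\mathcal P$, the formula $R_Q=R+\chi Q$ in the charts defines a retraction, and $R_Q\to R$ as $Q\to0$. We show that $R_Q\in\mathcal G_K$ for almost every $Q$.

*Step 3: an approximate kernel vector.* For a test frame over $O$, the columns of the matrix $X(t)$ associated with $R_Q$ are

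$$D(R+Q)(x,tv)\,\xi_i(t),\qquad \xi_i(t)=\cos\theta_i\,u_i^{\rm hor}-t\sin\theta_i\,u_i^{\rm ver},$$

with the lifts taken at $(x,tv)$. The vectors $\xi_i(1)\in\mathbb R^{2n}$ are linearly independent.

Suppose that $\det X$ vanishes to order at least $nm$ at $t=1$. Write the Taylor series of $X$ in Smith normal form over $\mathbb R[[t-1]]$, as $L\operatorname{diag}(\delta_1,\dots,\delta_n)L'$ with $L,L'$ invertible. Some $\delta_i$ has order at least $m$. Then $y=L'^{-1}e_i$ satisfies $y(1)\neq0$ and

$$X(t)y(t)=O((t-1)^m).\tag{3.2}$$

Divide $y$ by a component that does not vanish at $1$, and truncate. This gives a solution of (3.2) in one of the affine spaces

$$\mathcal Y_l=\{y\in\mathbb R[t]^n:\deg y<m,\ y_l\equiv1\},\qquad l=1,\dots,n.$$

Each has dimension $(n-1)m$.

*Step 4: counting dimensions.* Fix $l$. Let $F(Q,\omega,y)\in\mathbb R^{nm}$ list the Taylor coefficients of $X(t)y(t)$ at $t=1$ of orders $0,\dots,m-1$, where $\omega$ lies over $O$ and $y\in\mathcal Y_l$. The map $F$ is smooth, and it is affine in $Q$. We claim that $\partial_QF$ is surjective.

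Put $\xi(t)=\sum_iy_i(t)\xi_i(t)$, so that $\xi(1)\ne0$. Since $v\ne0$, there is a linear form $\ell$ on $\mathbb R^{2n}$ with $\ell(0,v)=1$ and $\ell(\xi(1))\ne0$. For $b\in\mathbb R^n$ and $0\le j<m$, adding the polynomial

$$z\longmapsto\frac{\ell(z-(x,v))^{j+1}}{j+1}\,b$$

to $Q$ adds $(t-1)^j\ell(\xi(t))\,b$ to $X(t)y(t)$. These variations span all Taylor coefficients of order less than $m$, which proves the claim.

Thus $F^{-1}(0)$ is a smooth manifold of dimension

$$\dim\mathcal P+N+(n-1)m-nm=\dim\mathcal P-1.$$

Its projection to $\mathcal P$ has measure zero. By Step 3, every $Q$ outside these $n$ projections gives $R_Q\in\mathcal G_K$. ∎

**Remark 3.5.** A real-analytic retraction defined on all of $T\mathcal M$, as in [12], also has finite type everywhere. In analytic charts, $d_\omega$ is analytic along the whole line $t\mapsto(x,tv)$. It is nonzero for small $t>0$, as one sees by dividing the columns with $\cos\theta_i=0$ by $t$. So its zeros have finite order, and parts 1 and 3 of Theorem 2.4 hold in that setting too.

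## 4. Failure of escape below the threshold

We now show that $C^{n,1}$ cannot be replaced by any $C^{n,\gamma}$ with $\gamma<1$ in Theorem 2.4(a), however small $\rho$ is chosen.

**Theorem 4.1 (Sharpness).** *For every $n\ge2$ there is a retraction $R:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ on Euclidean space that is $C^{n,\gamma}$ for all $\gamma<1$, is smooth away from $(0,0)$, and has the following property.*

*For every neighborhood $\Omega$ of $(0,0)$, there are a smooth compactly supported objective, an open interval $J\ni1$ and a nonempty open set $U\subset\mathbb R^n$ such that the PGD, started anywhere in $U$ with any constant step size in $J$, takes all its steps in $\Omega$ and converges to a nondegenerate strict saddle.*

We first construct a trap at unit scale, and then place copies of it at smaller and smaller scales. In this section, superscripts index iterates and subscripts index coordinates.

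### 4.1. A trap at unit scale

Put $p_k=ke_1$ and $\zeta_k=(p_k,e_1)$. Fix $f\in C_c^\infty(\mathbb R^n)$ such that, on the balls $|x-p_k|\le\frac13$,

$$f(x)=\begin{cases}\frac12|x|^2-x_1,&k=0,\\[2pt] \frac12x_n^2-x_1,&1\le k\le n,\\[2pt] \frac14\sum_{i<n}(x-p_{n+1})_i^2-\frac14x_n^2-(n+1),&k=n+1.\end{cases}$$

The point $p_{n+1}$ is a nondegenerate strict saddle.

**Lemma 4.2.** *For every $\gamma\in(0,1)$ and $\eta>0$, there is a smooth map $P:\mathbb R^{2n}\to\mathbb R^n$, supported within distance $\frac14$ of $\{\zeta_0,\zeta_n\}$, with $\|P\|_{C^{n,\gamma}}<\eta$ and the following property. For the retraction $x+v+P(x,v)$ and all $(x^0,\alpha)$ near $(0,1)$, the steps $(x^k,v^k)$ of the PGD for $f$ satisfy*

- *$|(x^k,v^k)-\zeta_k|\le\frac14$ for $k\le n$;*
- *$|x^k-p_{n+1}|\le\frac14$ and $|v^k|\le\frac14$ for $k>n$;*
- *$x^k\to p_{n+1}$.*

The idea is that a small Jordan block brings the first step very close to being singular for all $\alpha$ near $1$. One correction, vanishing to order $n+1$, makes it singular. A second one moves the resulting hyperplane into the stable manifold.

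*Proof.* Let $\chi$ be a smooth cutoff on $\mathbb R^{2n}$, supported in the unit ball and equal to $1$ near $0$. Let $Lx=(x_2,\dots,x_n,0)$. For $\varepsilon>0$, $0<\delta\le\frac14$ and $\zeta=(x,v)$, define

$$P(\zeta)=-\varepsilon\,\chi\big(4(\zeta-\zeta_0)\big)Lx+\Big[\chi\Big(\frac{\zeta-\zeta_0}\delta\Big)g(\zeta)+\chi\Big(\frac{\zeta-\zeta_n}\delta\Big)h(\zeta)\Big]e_n,$$

where

$$g=-\varepsilon^{1-n}\Big(1-\frac{v_1}{1-x_1}\Big)^nx_1,\qquad h=(1-v_1)^n\sum_{i<n}\Big(\frac{1-v_1}\varepsilon\Big)^{n-i}(x-nv_1e_1)_i.$$

*Size of $P$.* The first term has $C^{n,\gamma}$ norm $O(\varepsilon)$. Fix $\varepsilon$ so that this norm is less than $\eta/2$. The functions $g$ and $h$ vanish to order at least $n+1$ at $\zeta_0$ and $\zeta_n$, respectively. Hence the derivatives of order $j\le n+1$ of the bracket are $O(\delta^{n+1-j})$. Interpolating between orders $n$ and $n+1$ shows that its $C^{n,\gamma}$ norm is $O(\delta^{1-\gamma})$. Fix $\delta$ so that this norm is also less than $\eta/2$.

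*The trajectory.* For $(x^0,\alpha)=(0,1)$, the first steps are $\zeta_0,\dots,\zeta_n$, and $x^{n+1}=p_{n+1}$. By continuity, for nearby $(x^0,\alpha)$ these points move arbitrarily little. In particular, the cutoffs centered at $\zeta_0$ equal $1$ at step $0$, the cutoff centered at $\zeta_n$ equals $1$ at step $n$, and all other cutoff values in these steps are $0$.

Write $x=x^0$ and $s=1-\alpha$. Since $v^0=\alpha(e_1-x)$, we have $1-v^0_1/(1-x_1)=s$. Thus $x^1=\alpha e_1+z$, where

$$z_i=sx_i-\varepsilon x_{i+1}\quad(i<n),\qquad z_n=sx_n-\varepsilon^{1-n}s^nx_1.$$

A telescoping sum gives

$$z_n+\sum_{i<n}(s/\varepsilon)^{n-i}z_i=0.\tag{4.1}$$

For $1\le k\le n$ we have $v^k=\alpha(e_1-x_n^ke_n)$, and by induction

$$x^k=k\alpha e_1+(z_1,\dots,z_{n-1},s^{k-1}z_n).$$

At step $n$ we have $v_1^n=\alpha$ and $(x^n-nv_1^ne_1)_i=z_i$ for $i<n$. So (4.1) gives $h(x^n,v^n)=-s^nz_n$, and

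$$x_n^{n+1}=s^nz_n+h(x^n,v^n)=0.$$

Thus $x^{n+1}$ is close to $p_{n+1}$ and lies in the hyperplane $\{x_n=0\}$. From then on $P$ vanishes along the trajectory, and each iteration multiplies $x^k-p_{n+1}$ by $1-\alpha/2$. All the assertions follow. ∎

### 4.2. One retraction with traps at all scales

*Proof of Theorem 4.1.* For $j\ge1$, put $r_j=4^{-j}$ and $\gamma_j=j/(j+1)$. Let $P_j$ be given by Lemma 4.2 with $\gamma=\gamma_j$ and $\eta=2^{-j}r_j^n$. Define

$$R_x(v)=x+v+\sum_{j\ge1}r_jP_j(x/r_j,v/r_j).$$

The $j$-th term has $C^{n,\gamma_j}$ norm at most $2^{-j}$. So the series converges in $C^{n,\gamma}$ for every $\gamma<1$. The support of that term lies in

$$Z_j=\{|x|\le(n+\tfrac14)r_j,\ \tfrac34r_j\le|v|\le\tfrac54r_j\}.$$

These sets are disjoint, miss the zero section, and accumulate only at $(0,0)$. Hence $R$ is smooth away from $(0,0)$. The series and its first derivatives vanish on the zero section, so $R$ is a retraction.

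Take the objective $f_j(x)=r_j^2f(x/r_j)$. If only the $j$-th term were present, the PGD would be the iteration of Lemma 4.2 scaled by $r_j$. We check that these trajectories meet no $Z_l$ with $l\ne j$.

For $k\le n$ we have $\frac34r_j\le|v^k|\le\frac54r_j$, which excludes every $l\neq j$. For $k>n$, the bound $|v^k|\le\frac14r_j$ excludes $l<j$, and the bound $|x^k|\ge(n+\frac34)r_j$ excludes $l>j$.

So these are trajectories for $R$, and they converge to the nondegenerate strict saddle $r_jp_{n+1}$ of $f_j$. All their steps satisfy $|x^k|\le(n+2)r_j$ and $|v^k|\le2r_j$. They therefore lie in $\Omega$ once $j$ is large. ∎

## 5. Applications

### 5.1. Compact manifolds and the nearest-point retraction

On a smooth submanifold of Euclidean space, projecting $x+v$ to the nearest point of the submanifold defines a smooth retraction near the zero section [2]. The next corollary applies to it, and to any other smooth retraction, such as those in [1].

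**Corollary 5.1.** *Let $\mathcal M$ be compact and let $R$ be a $C^{n,1}$ retraction. There is a constant $\rho_0>0$ such that the following holds for every $f\in C^2(\mathcal M)$ and all but countably many $\alpha>0$ with*

$$\alpha\max_{\mathcal M}|\operatorname{grad}f|<\rho_0.$$

*For almost every $x_0$, if the PGD with constant step size $\alpha$ converges, then its limit is a critical point with positive semidefinite Hessian.*

*Proof.* Take $\rho_0=\min\rho$. Every step then lies in $\Omega$, and Theorem 2.4 applies. ∎

This range of step sizes does not involve the Hessian of $f$. Some bound on the step length is necessary, even for the nearest-point retraction.

**Example 5.2.** Take a smooth embedded closed curve $\mathcal C\subset\mathbb R^2$ that contains $[-1,1]\times\{0\}$ and meets the unit disk centered at $(3,0)$ exactly in its vertical diameter. Let $\mathcal M=\mathcal C\times\mathbb R\subset\mathbb R^3$, with ambient coordinates $(a,b,c)$. Choose a smooth $f$ equal to $-3a+\frac12c^2$ over the horizontal segment and to $-9-\frac12b^2+\frac12c^2$ over the vertical one.

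For $|a|<\frac1{10}$ and $|\alpha-1|<\frac1{10}$, the gradient step from $(a,0,c)$ reaches $(a+3\alpha,0,(1-\alpha)c)$. Its nearest point on $\mathcal M$ is $(3,0,(1-\alpha)c)$. The subsequent iterates converge to the strict saddle $(3,0,0)$. So an open set of initial points is trapped for an interval of step sizes.

### 5.2. Backtracking with an arbitrary retraction

Backtracking keeps every step in $\Omega$, so no hypothesis on the steps remains. Fix $\tau,\sigma\in(0,1)$, $\varepsilon>0$ and $\bar\alpha>0$. Consider two rules.

**(i) Capped steps.** Let $\alpha_k$ be the first of $\bar\alpha,\tau\bar\alpha,\tau^2\bar\alpha,\dots$ for which the step lies in $\Omega$.

**(ii) Capped stabilized Armijo rule.** Start from the trial value $\bar\alpha$ if $k=0$ or $|\operatorname{grad}f(x_k)|\ge\varepsilon$, and from $\alpha_{k-1}$ otherwise. Multiply the trial value $\alpha$ by $\tau$ until the step lies in $\Omega$ and

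$$f(x_k)-f(\varphi_\alpha(x_k))\ge\sigma\alpha|\operatorname{grad}f(x_k)|^2.$$

When $\Omega=T\mathcal M$, rule (ii) is Algorithm 1 of [12].

**Corollary 5.3.** *In each setting of Theorem 2.4, for every $f\in C^2(\mathcal M)$ and all but countably many $\bar\alpha$, the initial points from which rule (i) or (ii) converges to a strict saddle form a set of measure zero.*

*Proof.* Choose $\bar\alpha$ so that no $\tau^j\bar\alpha$ lies in $\mathcal E$. This excludes countably many values. Suppose that $x_k$ converges to a strict saddle $p$. For large $k$, all trial steps are close to $(p,0)$ and lie in $\Omega$. Under rule (i), it follows that $\alpha_k=\bar\alpha$ eventually.

Under rule (ii), $\alpha_k$ is eventually nonincreasing. Since $f\circ R$ is $C^{1,1}$, there is $K>0$ such that, near $(p,0)$,

$$f(R_x(v))\le f(x)+\langle\operatorname{grad}f(x),v\rangle+K|v|^2.$$

So for large $k$ every trial value at most $(1-\sigma)/K$ is accepted. Hence $\alpha_k$ is again eventually constant.

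There are only countably many eventually constant sequences with values in $\{\tau^j\bar\alpha:j\ge0\}$. Each is a schedule with no term in $\mathcal E$, and $x_0$ belongs to the stable set of one of them. Theorem 2.4 completes the proof. ∎

This stabilization argument is that of [12]. In setting (b), the corollary shows that their algorithm, unchanged, avoids strict saddles on every complete smooth Riemannian manifold.

## 6. Conclusion and future work

Escape from strict saddle sets needs neither an analytic retraction nor a step size limited by the Hessian. With short steps it holds for every $C^{n,1}$ retraction, and this regularity is optimal in the Hölder scale for every $n\ge2$. With steps of any length it holds for all exponential maps and for an open and dense set of smooth retractions.

We do not know whether the factor $1/n$ in the radius (3.1) is necessary. It would also be useful to know whether nearest-point retractions, which are more rigid than general ones, need a number of derivatives that grows with the dimension. Finally, our results concern limits of trajectories. They do not assert that a limit exists or bound the time spent near a saddle.
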